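# Minimum-Variance Unbiased Error Rate Estimation from the Losses of a Test-Complete Design

Claude

*Autonomous unpublished manuscript*

## Abstract

A re-sampling procedure computes many individual losses and reports their average. We ask when no other function of these losses does better. The data are i.i.d., the learning set size is fixed, and a competing estimator must be unbiased for every distribution and every symmetric learning algorithm. We answer the question for all test-complete designs, in which each fitted model is evaluated on all $p$ observations left out. A minimum-variance unbiased estimator exists exactly when the test sets are all $p$-subsets of $K$ disjoint folds of a common size $s$, where $K=1$ or $s<2p$. It then equals the average. Thus $K$-fold cross-validation uses its losses optimally in every finite sample. Repeated cross-validation and balanced incomplete block designs with $p\ge2$ admit no optimal estimator unless they contain every split. For connected designs that test all observations equally often, we show further that an unbiased function of the losses can reproduce the leave-$p$-out estimator exactly at any prescribed generic real-valued kernel on a finite sample space. For connected repeated cross-validation we obtain the same conclusion for two binary classifiers, under conditions on the folds.

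# Chapter 1. Introduction

This work deals with the last step of a re-sampling procedure, in which the losses are combined into one number. Krautenbacher (2014) treats such procedures as incomplete U-statistics and searches for designs whose average has small variance. We keep the design fixed and ask whether the average is the best use of what has been computed.

Section 1.1 sets up the framework, and Section 1.2 relates the question to earlier work. Chapter 2 contains the main results. After some preparation in Section 2.1, Section 2.2 derives a combinatorial condition for optimality. Section 2.3 uses it to classify the test-complete designs with an optimal estimator (Theorem 1). Section 2.4 shows how much can be gained at a prescribed kernel when the design is balanced and connected (Theorem 2). Chapter 3 works out two classifiers.

## 1.1 Theoretical Framework

Let $Z_1,\dots,Z_n$ be i.i.d. with distribution $P$ on $\mathcal Z=\mathcal X\times\mathcal Y$, where $\mathcal X$ is a Euclidean space. Fix the learning set size $g$, with $1\le g<n$, and put $p=n-g$.

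A *kernel* is a bounded measurable function $\Gamma(z_1,\dots,z_g;z_{g+1})$ that is symmetric in its first $g$ arguments. It describes the loss at $z_{g+1}$ of an algorithm trained on $z_1,\dots,z_g$. The parameter of interest is the unconditional error rate
$$\Theta(\Gamma,P)=E\,\Gamma(Z_1,\dots,Z_g;Z_{g+1}).$$

We use the terminology of Krautenbacher (2014), but index by test sets instead of learning sets.

**Definition 1.** An *evaluation tuple* $t=[B,a]$ consists of a test set $B\subset\{1,\dots,n\}$ of size $p$ and a test index $a\in B$. Its loss is
$$L_t=\Gamma\big((Z_i)_{i\notin B};Z_a\big).$$
The set of all evaluation tuples is the leave-$p$-out design $T_{LpO}$. A *design* is a non-empty subset $T\subset T_{LpO}$. Its loss vector is $L_T=(L_t)_{t\in T}$, and its *CV-like procedure* is the average
$$\hat\Theta(T)=|T|^{-1}\sum_{t\in T}L_t .$$
A design is *test-complete* if it equals $T(H):=\{[B,a]:a\in B\in H\}$ for a collection $H$ of test sets.

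Designs are often drawn at random, so we include that case.

**Definition 2.** A *plan* is a random design $\mathbf T$ of constant size $N$, independent of the sample. A design is *possible* if it is drawn with positive probability. A fixed design is a special plan.

Next we specify the algorithms for which unbiasedness is required.

**Assumption 1.** We fix a Borel set $V$ with $\{0,1\}\subset V\subset\mathbb R$ and a class $\mathcal K$ of $V$-valued kernels. Every $V$-valued kernel on a finite set $\{1,\dots,M\}$ is the restriction of a member of $\mathcal K$ to $M$ suitable points of $\mathcal Z$.

The misclassification losses of all deterministic symmetric binary classifiers satisfy this with $V=\{0,1\}$: take $M$ points with label $0$ and let the classifier predict the prescribed value. Differences of two such losses satisfy it with $V=\{-1,0,1\}$, and the class of all kernels satisfies it with $V=\mathbb R$. The assumption is in force throughout.

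**Definition 3.** An *estimator* is a measurable function $U=U(\mathbf T,L_{\mathbf T})$ of the design and its losses. It is *universally unbiased* if $EU=\Theta(\Gamma,P)$ for all $\Gamma\in\mathcal K$ and all $P$. It is an *MVUE* if, in addition, no universally unbiased estimator has smaller variance at any such pair $(\Gamma,P)$.

An estimator therefore sees the data and the algorithm only through the individual losses. The average $\hat\Theta(\mathbf T)$ is always universally unbiased.

A permutation $\pi$ of $\{1,\dots,n\}$ acts on tuples by $\pi[B,a]=[\pi B,\pi a]$, and on loss vectors by $(\ell\circ\pi)_t=\ell_{\pi t}$. Two sets of tuples are *isomorphic*, written $A\cong A'$, if $\pi A=A'$ for some $\pi$. Since the sample is i.i.d.,
$$L\circ\pi\ \text{ has the same distribution as }\ L. \tag{1.1.1}$$

## 1.2 The problem

The leave-$p$-out estimator $\hat\Theta(T_{LpO})$ is a complete U-statistic. For a fixed kernel it has minimum variance among all functions of the sample that are unbiased for every $P$ (Halmos, 1946; Fuchs et al., 2013). It is usually too expensive to compute.

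The literature on smaller designs mainly compares one average with another. Blom (1976) and Lee (1990) do so for symmetric kernels, and Krautenbacher (2014) and Fuchs and Krautenbacher (2016) for cross-validation. O'Connell and Speiser (2026) derive an exact variance identity in terms of design weights and prove first-order optimality of $K$-fold cross-validation among designs. Chattopadhyay et al. (2026) use control variates, but for a Gaussian randomization scheme and with knowledge of the fitted estimator. Bengio and Grandvalet (2004) require universal unbiasedness of estimators of the *variance*.

Two passages of Krautenbacher (2014) suggest looking at the point estimator itself. His Remark 2 notes that, in a certain sense, every unbiased estimator is a CV-like procedure. His Appendix A.1 corrects a proof of Lee by showing that an incomplete U-statistic need not have the same covariance with each of its summands. When these covariances differ, unequal weights reduce the variance. There are also nonlinear competitors.

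**Example 1.** Let $n=4$ and $H=\{12,34,13,24\}$, which is 2-fold cross-validation performed twice. Applying (1.1.1) to the transposition $(3\,4)$ shows that
$$L_{[12,1]}\big(L_{[34,3]}-L_{[34,4]}\big)$$
always has expectation zero. Any multiple of it may be added to the average without causing bias.

Our question is therefore: **for which designs is the CV-like procedure the MVUE based on its own losses?** We have not found it in the literature.

Its closest relative lies in survey sampling, where best linear unbiased estimators exist only for very special designs (Godambe, 1955; Hanurav, 1966). On the combinatorial side, our answer resembles the classification of homogeneous graphs (Gardiner, 1976; Enomoto, 1981), which concerns induced subgraphs. We use neither result.

# Chapter 2. Error Rate Estimation from the Losses of a Design

## 2.1 Preliminary work

We first describe the statistics whose expectation is always zero.

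**Definition 4.** Let $V_0\subset V$ be finite with $0\in V_0$. A *pattern* $(A,c)$ is a possibly empty set $A\subset T_{LpO}$ with a map $c:A\to V_0\setminus\{0\}$. Put
$$m_{A,c}(\ell)=\mathbf 1\{\ell_t=c(t)\text{ for all }t\in A\}.$$
The patterns $(A,c)$ and $(\pi A,c\circ\pi^{-1})$ are called isomorphic. For $V_0=\{0,1\}$ we write $m_A$.

The $m_{A,c}$ with $A\subset T$ form a basis of the real functions on $V_0^T$. By (1.1.1), isomorphic patterns have equal expectations. The next lemma shows that there are no other linear relations among these expectations. Its proof combines the polynomial argument of Halmos (1946) with triangular counting in the manner of Lovász (1967).

**Lemma 1.** Suppose that $D=\sum d(A,c)\,m_{A,c}$ has expectation zero for all $\Gamma\in\mathcal K$ and $P$ whose losses lie almost surely in $V_0$. Then the coefficients $d(A,c)$ sum to zero over each isomorphism class.

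*Proof.* Suppose not. Among the classes with non-zero sum, choose one whose representative $(A_0,c_0)$ has $|A_0|$ minimal.

Define a kernel $\gamma$ on $\{1,\dots,n\}$ as follows. If $i_1,\dots,i_g,a$ are distinct and the tuple $t$ with learning set $\{i_1,\dots,i_g\}$ and test index $a$ lies in $A_0$, put $\gamma(i_1,\dots,i_g;a)=c_0(t)$. Otherwise put $\gamma=0$. Realize $\gamma$ by Assumption 1, and give the $n$ points probabilities $q_1,\dots,q_n$.

Then $ED$ is a homogeneous polynomial of degree $n$ in $q$. It vanishes on the simplex and hence identically. Its coefficient of $q_1\cdots q_n$ is
$$\sum_{(A,c)}d(A,c)\cdot\#\{\pi:\ \pi A\subset A_0,\ c_0\circ\pi=c\text{ on }A\}.$$
The count depends only on the class of $(A,c)$. Classes with $|A|<|A_0|$ contribute nothing, by minimality. Among the other classes, the count is positive only for that of $(A_0,c_0)$. So the coefficient is non-zero, a contradiction. ∎

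The next lemma says that the average is admissible among universally unbiased estimators. It is therefore the only candidate for an MVUE.

**Lemma 2.** Let $U$ be universally unbiased, with $\mathbb V(U)\le\mathbb V(\hat\Theta(\mathbf T))$ for all $\Gamma\in\mathcal K$ and all $P$. Then $U$ equals the average on $V^T$ for every possible design $T$.

*Proof.* Write $\hat\Theta=\hat\Theta(\mathbf T)$ and $D=U-\hat\Theta$. Fix a finite set $V_0\subset V$ and a strictly positive probability vector $\theta$ on it. Let $P$ be uniform on $M$ points. Choose a kernel on these points at random, drawing its value from $\theta$ independently for each learning multiset and test point.

With probability tending to one as $M\to\infty$, the $n$ observations are distinct. Given this event, all losses are independent with distribution $\theta$. Denote expectation under such independent losses by $E_\theta$.

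We average the relations $ED=0$ and $EU^2\le E\hat\Theta^2$ over the random kernel. Only finitely many values of $U$ occur, so letting $M\to\infty$ gives
$$E_\theta D=0,\qquad E_\theta U^2\le E_\theta\hat\Theta^2\qquad\text{for all }\theta .$$

Under $E_\theta$, the frequencies of the values among the $N$ observed losses are multinomial. They form a complete sufficient statistic for $\theta$, so $D$ has conditional mean zero given them. Since $\hat\Theta$ is a function of the frequencies,
$$E_\theta U^2=E_\theta\hat\Theta^2+E_\theta D^2 .$$
Hence $D=0$ on $V_0^T$. Every point of $V^T$ lies in some $V_0^T$. ∎

## 2.2 A combinatorial condition for minimum variance

We apply the covariance criterion of Lehmann and Scheffé (1950). The inclusion–exclusion step that follows it is borrowed from edge reconstruction (Lovász, 1972).

**Lemma 3.** Suppose that a plan admits an MVUE. Let $T,T'$ be possible designs, not necessarily different, and let $A\subset T$ and $A'\subset T'$. Then
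$$A\cong A'\quad\Longrightarrow\quad T\setminus A\ \cong\ T'\setminus A'. \tag{2.2.1}$$

*Proof.* By Lemma 2 the MVUE is $\hat\Theta=\hat\Theta(\mathbf T)$. If $A\cong A'$, the bounded statistic
$$D=\frac{\mathbf 1\{\mathbf T=T\}}{\Pr(\mathbf T=T)}\,m_A-\frac{\mathbf 1\{\mathbf T=T'\}}{\Pr(\mathbf T=T')}\,m_{A'}$$
always has mean zero. So $\hat\Theta+\delta D$ is universally unbiased for every real $\delta$, and minimality at $\delta=0$ gives $E(\hat\Theta D)=0$.

For losses in $\{0,1\}$ we have $L_t\,m_A=m_{A\cup\{t\}}$. In $E(\hat\Theta D)$, the terms with $t\in A$ cancel those with $t\in A'$. What remains is
$$E\Big[\sum_{t\in T\setminus A}m_{A\cup\{t\}}-\sum_{t\in T'\setminus A'}m_{A'\cup\{t\}}\Big]=0 .$$
Let $\beta$ be an isomorphism class. By Lemma 1, the number of $t\in T\setminus A$ with $A\cup\{t\}\in\beta$ depends only on $\beta$ and on the class of $A$. In particular it does not depend on the possible design $T$.

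By induction on $k$, the same holds for the number of sequences of $k$ distinct tuples of $T\setminus A$ whose addition to $A$ gives a member of $\beta$. Dividing by $k!$, it also holds for
$$N_\beta(T,A):=\#\{C\in\beta:\ A\subset C\subset T\}.$$

Inclusion–exclusion gives
$$\#\{C\in\beta:\ C\subset T\setminus A\}=\sum_{A_1\subset A}(-1)^{|A_1|}N_\beta(T,A_1).$$
An isomorphism from $A$ to $A'$ matches these terms with the corresponding terms for $(T',A')$. So $T\setminus A$ and $T'\setminus A'$ contain equally many members of $\beta$. Take for $\beta$ the class of $T\setminus A$. Since the two complements have equal size, they are isomorphic. ∎

## 2.3 Test-complete designs with a minimum-variance estimator

**Definition 5.** Let $F_1,\dots,F_K\subset\{1,\dots,n\}$ be disjoint sets of a common size $s\ge p$, called *folds*. They need not cover all indices. We denote by $T_{K,s}$ the test-complete design whose test sets are all $p$-subsets of the individual folds. It is determined by $K$ and $s$ up to isomorphism.

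Thus $T_{1,p}$ is the hold-out design and $T_{1,n}$ is leave-$p$-out. For $n=Kp$, the design $T_{K,p}$ is $K$-fold cross-validation.

**Theorem 1.** Under Assumption 1, the following are equivalent for a plan whose possible designs are all test-complete.

a) An MVUE exists.

b) There are $K$ and $s$, with $K=1$ or $s<2p$, such that every possible design is isomorphic to $T_{K,s}$.

c) For every universally unbiased $U$, every convex $\chi:\mathbb R\to\mathbb R$, every $\Gamma\in\mathcal K$ and every $P$,
$$E\chi(\hat\Theta(\mathbf T))\le E\chi(U).$$

In this case the average is the only MVUE.

Clearly c) implies a), and uniqueness is Lemma 2. We prove the other two implications in turn.

### 2.3.1 Proof that b) implies c)

First let the design $T=T_{K,s}$ be fixed, and let $G$ be the group of permutations that preserve it. We claim:
$$\text{if }A\subset T\text{ and }\pi A\subset T,\text{ then some }\rho\in G\text{ satisfies }\rho t=\pi t\text{ for all }t\in A. \tag{2.3.1}$$

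Let $W$ be the union of the test sets occurring in $A$. If $K=1$, then $\pi$ maps $W$ into $F_1$. If $s<2p$, two test sets lie in the same fold exactly when they intersect. Hence $\pi$ maps each non-empty $W\cap F_k$ into a single fold, and different such parts into different folds.

In both cases the restriction of $\pi$ to $W$ extends to a permutation $\rho$ that permutes the folds. This proves (2.3.1), because the image of $[B,a]$ depends only on the restriction of the permutation to $B$.

Now let $U$ be universally unbiased and $\ell\in V^T$. Let $V_0$ consist of $0$ and the entries of $\ell$. Expand $U-\hat\Theta(T)$ on $V_0^T$ in the basis $m_{A,c}$. By Lemma 1 the coefficients sum to zero over each class. By (2.3.1), isomorphic patterns in $T$ lie in one $G$-orbit, so their basis functions have the same average over $G$. Therefore
$$\frac1{|G|}\sum_{\rho\in G}U(\ell\circ\rho)=\frac1{|T|}\sum_{t\in T}\ell_t\qquad\text{for every }\ell\in V^T .$$
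Jensen's inequality and (1.1.1) give c).

For a plan with possible designs $\pi_1T,\pi_2T,\dots$, put
$$U'(\ell)=\sum_k\Pr(\mathbf T=\pi_kT)\;U(\pi_kT,\ell\circ\pi_k^{-1}),\qquad \ell\in V^T .$$
This is universally unbiased for the fixed design $T$, and $E\chi(U')\le E\chi(U)$ by Jensen's inequality. Since $\hat\Theta(\mathbf T)$ and $\hat\Theta(T)$ have the same distribution, c) follows. ∎

### 2.3.2 Proof that a) implies b)

The following notation will also be used in Section 2.4.

**Definition 6.** Let $H$ be a collection of test sets. For a set $W$ of indices, $\lambda(W)$ is the number of members of $H$ containing $W$. Distinct indices $i,j$ are *linked* if $\lambda(\{i,j\})>0$. We write $H_{ij}$ for the collection of members of $H$ that contain both or neither of $i,j$.

Note that the transposition $(i\,j)$ fixes every member of $H_{ij}$.

Suppose that an MVUE exists. Taking $A=A'=\emptyset$ in (2.2.1) shows that all possible designs are isomorphic. Let $T=T(H)$ be one of them. If $p=1$, then $T\cong T_{|H|,1}$ and we are done. So let $p\ge2$.

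**Step 1.** *Let $H_0\subset H$ and $\pi H_0\subset H$. Let $W\subset\bigcup H_0$ contain no member of $H_0$. Then some permutation preserving $H$ maps $W$ onto $\pi W$. In particular,*
$$\lambda(\pi W)=\lambda(W). \tag{2.3.2}$$

Put $A=\{[B,a]:B\in H_0,\ a\in B\cap W\}$. Both $A$ and $\pi A$ lie in $T$. By Lemma 3 there is a permutation $\rho$ with $\rho(T\setminus A)=T\setminus\pi A$.

Since $W$ contains no member of $H_0$, every member of $H$ still occurs as a test set in each of these two complements. Hence $\rho H=H$. It follows that $\rho T=T$ and $\rho A=\pi A$. The test indices of $A$ form the set $W$, so $\rho W=\pi W$.

Applying Step 1 with a single test set shows that, for $1\le k<p$, the symmetries of $H$ act transitively on the $k$-subsets of test sets. So $\lambda$ has a constant value $\lambda_k$ on these subsets. For $k=p$ the constant value is $\lambda_p=1$.

**Step 2.** *If $i$ and $j$ are linked, then $(i\,j)$ preserves $H$.*

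By symmetry it suffices to take $B\in H$ with $i\in B$ and $j\notin B$, and to show that $(i\,j)B\in H$. If $B\subset\bigcup H_{ij}$, this follows from (2.3.2) with $H_0=H_{ij}$ and $W=B$.

Otherwise some $y\in B$ lies in no member of $H_{ij}$. Then $y\ne i,j$, and

> (∗) every test set containing $y$ contains exactly one of $i$ and $j$.

These $\lambda_1$ test sets cannot all contain $i$, because $i$ lies in a further test set together with $j$. So there is a $B'\in H$ containing $y$ and $j$ but not $i$. If $B\setminus B'=\{i\}$, then $B'=(i\,j)B$, as required.

It remains to rule out a second element $i'\in B\setminus B'$. If there is one, then $p\ge3$, and $(i\,i')$ fixes both $B$ and $B'$. Neither $\{i,j,y\}$ nor $\{i,j\}$ contains $B$ or $B'$. So (2.3.2) with $H_0=\{B,B'\}$ gives
$$\lambda(\{i',j,y\})=\lambda(\{i,j,y\})=0,\qquad \lambda(\{i',j\})=\lambda(\{i,j\})>0. \tag{2.3.3}$$

By (∗) and the first relation, every test set containing $y$ and $i'$ contains $i$. Hence $\lambda_2=\lambda_3$. Consequently a test set containing two elements of $B$ contains every other element of $B$, which means $\lambda_2=1$. Now (∗) yields
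$$\lambda_1=\lambda(\{y,i\})+\lambda(\{y,j\})=2 .$$

So $j$ lies in exactly one test set $B''$ besides $B'$. By the second relation in (2.3.3), $B''$ contains both $i$ and $i'$. The same is true of $B$, and $B\neq B''$ because $j\notin B$. This contradicts $\lambda_2=1$.

**Step 3.** Let $F_1,\dots,F_K$ be the connected components of the graph of linked pairs on $\bigcup H$. The transpositions along the edges of a connected graph generate all permutations of its vertices. By Step 2, $H$ therefore consists of all $p$-subsets of the individual $F_k$. By Step 1 the symmetries of $H$ are transitive on $\bigcup H$, so the components have a common size $s$.

Finally, suppose that $K\ge2$ and $s\ge2p$. Choose disjoint test sets $B,B'\subset F_1$, and a permutation $\pi$ that fixes $B$ pointwise and maps $B'$ into $F_2$. Let $W$ consist of one element of $B$ and one of $B'$. Then $\lambda(W)>0=\lambda(\pi W)$, contrary to (2.3.2). This completes the proof of Theorem 1. ∎

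### 2.3.3 Consequences for common procedures

By *repeated $K$-fold cross-validation* we mean a design $T(H)$ in which $H$ is the union of $l\ge2$ partitions into $K$ sets of size $p$, no set being used twice.

**Conclusion 1.**

a) For hold-out, $K$-fold cross-validation and leave-$p$-out, the average is the MVUE. This remains true if the indices are first shuffled at random.

b) Repeated $K$-fold cross-validation and balanced incomplete block designs with $p\ge2$ admit no MVUE, unless they equal $T_{LpO}$.

c) Monte Carlo cross-validation with a fixed number of distinct test sets admits no MVUE if it can produce two non-isomorphic designs.

*Proof.* Only b) needs comment. Suppose that a repeated design equals $T_{K',s}$. Each repetition partitions each fold, so $p$ divides $s$. The case $s<2p$ would give $s=p$ and $l=1$. Hence Theorem 1 leaves only $K'=1$ and $s=n$. In a balanced incomplete block design with $p\ge2$ all pairs are linked, which again forces $K'=1$ and $s=n$. ∎

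**Remark 1.** Nonlinear estimators are essential in b). In the block design used by Krautenbacher (2014), with $n=13$ and $g=10$, the 26 test triples contain every pair once and every index six times. So each tuple has the same number of partners of each overlap type, and all losses have the same covariance with the average. Equal weights are therefore the best fixed weights for every kernel and distribution. Nevertheless the average is not an MVUE.

## 2.4 Attaining the variance of leave-p-out

When no MVUE exists, one would like to know how much can be gained at a given kernel. By the result of Halmos quoted in Section 1.2, no universally unbiased estimator has variance below that of leave-$p$-out. We now show that this bound can be attained.

**Definition 7.** The design $T(H)$ is *balanced* if every index in $\{1,\dots,n\}$ lies in the same number $r$ of test sets. It is *connected* if the graph of linked pairs on $\{1,\dots,n\}$ is connected.

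Balanced incomplete block designs with $p\ge2$ have both properties. Repeated cross-validation is always balanced. It is connected, for instance, if a test set of one repetition meets all test sets of another.

For linked $i,j$, let $Y_{ij}$ be the set of indices lying in no member of $H_{ij}$. Note that $i,j\notin Y_{ij}$.

**Lemma 4.** Let $T=T(H)$ be balanced and connected. Let $\mathcal L\subset\mathbb R^{T_{LpO}}$ be finite and closed under permutations. Suppose that, for every linked pair $i,j$, any two members of $\mathcal L$ that agree on $T(H_{ij})$ differ by a permutation moving only elements of $Y_{ij}$.

Then there is an estimator $U$, unbiased for every kernel and every $P$, such that
$$U(\ell_T)=|T_{LpO}|^{-1}\sum_{t\in T_{LpO}}\ell_t\qquad\text{for all }\ell\in\mathcal L .$$

*Proof.* Let $i,j$ be linked, $\pi=(i\,j)$ and $A=T(H_{ij})$. Since $\pi A=A$, for every bounded measurable $\psi$ the statistic
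$$\psi(\ell_A)-\psi\big((\ell\circ\pi)_A\big) \tag{2.4.1}$$
is a function of $\ell_T$. By (1.1.1) it always has mean zero.

Let $\mathcal D$ be the space of functions on $\mathcal L$ spanned by the statistics (2.4.1), over all linked pairs. Let $\Delta(\ell)$ be the average of $\ell$ over $T$ minus its average over $T_{LpO}$. It suffices to show that $\Delta\in\mathcal D$. We then obtain $U$ by subtracting the corresponding linear combination of statistics from $\hat\Theta(T)$.

We use the inner product $\langle f,f'\rangle=\sum_{\ell\in\mathcal L}f(\ell)f'(\ell)$. Let $\nu$ be orthogonal to $\mathcal D$. We will show that $\nu$ is invariant under all permutations.

Write $i\sim j$ if $i=j$ or $\nu$ is invariant under $(i\,j)$. This is an equivalence relation. Suppose that some linked pair is not equivalent. Choose such a pair $i,j$ with $\mu=\lambda(\{i,j\})$ maximal, and put $\pi=(i\,j)$.

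Exactly $2(r-\mu)$ test sets contain exactly one of $i$ and $j$. If $y\in Y_{ij}$, all $r$ test sets containing $y$ are among them. Hence distinct $y,y'\in Y_{ij}$ satisfy
$$\lambda(\{y,y'\})\ \ge\ 2r-2(r-\mu)=2\mu>\mu .$$
By maximality, $y\sim y'$. So $\nu$ is invariant under all permutations of $Y_{ij}$.

These permutations commute with $\pi$, so the function
$$f(\ell)=\nu(\ell)-\nu(\ell\circ\pi)$$
is invariant under them as well. By hypothesis, $f$ therefore depends only on the entries in $A=T(H_{ij})$. Write $f(\ell)=\psi(\ell_A)$, with $\psi$ zero outside a finite set. Since $f(\ell\circ\pi)=-f(\ell)$, (2.4.1) shows that $2f\in\mathcal D$. Thus
$$\langle f,f\rangle=\langle\nu,2f\rangle=0 .$$
This means $i\sim j$, a contradiction.

All linked pairs are therefore equivalent, and by connectedness $\nu$ is invariant under all permutations. Since permutations act transitively on $T_{LpO}$, the sum $\sum_\ell\nu(\ell)\ell_t$ does not depend on $t$. Hence $\langle\nu,\Delta\rangle=0$. This holds for every $\nu$ orthogonal to $\mathcal D$, so $\Delta\in\mathcal D$. ∎

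We call a kernel *generic* on a finite set $\Omega\subset\mathcal Z$ if it takes different values at different pairs of a learning multiset and a test point from $\Omega$. Among the real-valued kernels on $\Omega$, this excludes only finitely many hyperplanes.

**Theorem 2.** Let $T$ be a fixed test-complete design that is balanced and connected, and let $\Gamma_0$ be a prescribed kernel. Suppose that one of the following holds.

a) $\Omega\subset\mathcal Z$ is finite and $\Gamma_0$ is generic on $\Omega$.

b) $\Omega=\mathcal Z$, the design is repeated $K$-fold cross-validation, and $\Gamma_0$ takes finitely many values. Moreover, the losses of one $K$-fold cross-validation under $\Gamma_0$ determine the losses of all evaluation tuples.

Then there is a function $U$ of the losses of $T$ that is unbiased for every kernel and every distribution, and that satisfies
$$U=\hat\Theta(T_{LpO})$$
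whenever the kernel is $\Gamma_0$ and the sample lies in $\Omega^n$.

*Proof.* Let $\mathcal L$ be the set of full loss vectors of $\Gamma_0$ on samples from $\Omega^n$. It is finite and closed under permutations. We check the hypothesis of Lemma 4 for a linked pair $i,j$.

a) The losses on $T(H_{ij})$ identify the observation $z_a$ for every $a\notin Y_{ij}$. The losses of any one test set also identify the multiset of its learning observations, and hence that of the whole sample. So the sample is determined up to a permutation of $Y_{ij}$.

b) The indices $i$ and $j$ lie in the same test set of some repetition. All test sets of that repetition belong to $H_{ij}$. Their losses determine the full loss vector. ∎

A single $K$-fold cross-validation thus cannot be improved at any kernel. Two connected repetitions already allow the whole gap to leave-$p$-out to be closed at a prescribed kernel of the kinds above.

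**Remark 2.** Theorem 2 is an existence statement, and we claim no efficient way to compute $U$. The estimator depends on $\Gamma_0$, and in case a) also on $\Omega$. By Lemma 2, if it differs from the average, it has larger variance at some other pair $(\Gamma,P)$.

# Chapter 3. Application to two classifiers

We illustrate Theorem 2 b) with the misclassification loss. For labels $y_i\in\{0,1\}$, put $\varepsilon_i=(-1)^{y_i}$ and $\varepsilon_W=\prod_{i\in W}\varepsilon_i$.

## 3.1 The parity rule

This artificial classifier predicts the sum of the learning labels modulo 2. For $t=[B,a]$ with learning set $S$,
$$1-2L_t=\varepsilon_a\varepsilon_S .$$

Let $p$ be even. Multiplying over $a\in B$ gives $\varepsilon_B$. Hence the losses of one $K$-fold cross-validation determine $\varepsilon_B$ for every fold, then $\varepsilon_S$ for each of its learning sets, and then every label. So Theorem 2 b) applies to every connected repeated design.

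Now let the labels be fair coin flips. Each loss has variance $1/4$. Two losses are equal if their sets $S\cup\{a\}$ agree, and uncorrelated otherwise. Therefore
$$\mathbb V(\hat\Theta(T_{LpO}))=\frac14\binom n{g+1}^{-1}.$$
By the Cauchy–Schwarz inequality, any combination of the losses of $T$ with fixed weights summing to one has variance at least $1/(4|T|)$. For a fixed number of folds and repetitions, the ratio of these two variances grows exponentially in $n$.

| Design | Estimator | Variance |
|---|---|---|
| 5-fold | average, optimal by Theorem 1 | $2.5\times10^{-3}$ |
| 5-fold twice, connected | any fixed weights summing to one | $\ge1.25\times10^{-3}$ |
| 5-fold twice, connected | estimator of Theorem 2 | $\approx1.9\times10^{-21}$ |

*Table 3.1: The parity rule with fair labels, $n=100$ and $g=80$.*

## 3.2 The majority rule

This classifier predicts the more frequent learning label. Let $K=2$ and let $g=p$ be odd. For the two folds $B_1,B_2$, put $G_k=p^{-1/2}\sum_{i\in B_k}\varepsilon_i$, which is never zero.

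The losses give $\varepsilon_a\operatorname{sgn}G_2$ for $a\in B_1$ and $\varepsilon_a\operatorname{sgn}G_1$ for $a\in B_2$. Summing over $B_1$ reveals $\operatorname{sgn}(G_1G_2)$, and hence we know $\varepsilon_a\operatorname{sgn}G_2$ for all $a$. So the labels are known up to an exchange of the two classes, which changes no loss. By Theorem 2 b), two different 2-fold partitions yield a universally unbiased estimator that equals leave-$p$-out for this classifier under every $P$.

To quantify the gain, let the labels be fair and $n\to\infty$. Put $\xi=(G_1+G_2)/\sqrt2$ and $\eta=(G_1-G_2)/\sqrt2$. The 2-fold average $\hat\Theta$ has mean $1/2$ and satisfies
$$\sqrt n\,(1-2\hat\Theta)=h(\xi,\eta):=\operatorname{sgn}(\xi^2-\eta^2)\max(|\xi|,|\eta|).$$

Take a second partition that asymptotically halves both folds. It has the same $\xi$ and its own $\eta'$. The triple $(\xi,\eta,\eta')$ converges to independent standard normal variables, and bounded fourth moments ensure that variances and covariances converge. With $\Phi$ the standard normal distribution function, the limit satisfies
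$$Eh^2=1+\frac2\pi,\qquad E(h\mid\xi)=\xi\big(2\Phi(\xi)-1\big)-2\Phi'(\xi).$$
Integration by parts gives the limiting covariance
$$E\big[E(h\mid\xi)^2\big]=\frac13+\frac2{\pi\sqrt3}.$$

The variance of leave-$p$-out is the mean covariance of the 2-fold averages over two independent random partitions. Such partitions asymptotically halve each other in probability. This gives the following limits.

| Estimator | Fits | $\lim n\mathbb V$ |
|---|---|---|
| 2-fold average, optimal by Theorem 1 | 2 | $\frac14+\frac1{2\pi}\approx0.409$ |
| average of two such repetitions | 4 | $\frac16+\frac1{4\pi}+\frac1{4\pi\sqrt3}\approx0.292$ |
| estimator of Theorem 2 | 4 | $\frac1{12}+\frac1{2\pi\sqrt3}\approx0.175$ |

*Table 3.2: The majority rule with fair labels.*

# Chapter 4. Summary

We asked when a CV-like procedure has minimum variance among all functions of its losses that are unbiased for every algorithm and distribution. We found that the average is the only candidate, and that its optimality forces isomorphic parts of the design to have isomorphic complements. Among test-complete designs this leaves one family, $T_{K,s}$ with $K=1$ or $s<2p$. It includes hold-out, $K$-fold cross-validation and leave-$p$-out. In this family the average is optimal for every convex criterion.

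For balanced connected designs, we showed that the variance of leave-$p$-out can be attained at any prescribed generic kernel on a finite sample space. For connected repeated cross-validation, the same holds for the parity rule with even fold size and for the majority rule with two folds of odd size.

We have not classified designs that are not test-complete, although Lemmas 1 to 3 apply to them. Nor have we classified the designs that are optimal when only the mean loss of each test set is recorded.
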